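# Decentralized LMI Conditions for Large Scale Switched T-S Systems with Norm-Bounded Couplings Are Necessary up to a Size-Independent Factor

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Decentralized controllers for interconnected switched Takagi-Sugeno systems are usually certified by one Linear Matrix Inequality (LMI) per subsystem. These conditions are only sufficient, and this paper bounds their conservatism. We consider linear nominal subsystems of order at most $\eta$ under constant local output feedback. The switched and fuzzy terms act through one port per subsystem, as independent, memoryless, norm-bounded gains that may vary arbitrarily fast. We prove that if such a network is stable at coupling level $r$ with $H_\infty$ level $\varsigma$, then the LMIs are feasible at levels $r/\Theta$ and $\Theta\varsigma$, where $\Theta=C\eta^8$ and $C$ is an absolute constant. The factor does not depend on the number of subsystems, the graph or the time scales. An example shows that it must grow with $\eta$.**

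## I. INTRODUCTION

Networks whose components are nonlinear and change their operating modes are often modelled as interconnected switched Takagi-Sugeno (T-S) systems. Their decentralized control commonly relies on a sum of local Lyapunov functions, with each interconnection term bounded by Young's inequality. This gives one LMI per subsystem. Jabri, Belkhiat, Guelton and Manamanni [1] follow this route for static output feedback with $H_\infty$ performance, and use non-quadratic functions and descriptor redundancy to reduce conservatism.

This raises the question of how much conservatism there is to remove. A bound is taken on every link and the Lyapunov function is separable, so the loss might grow with the network. Exact analysis is of little help. Switched linear systems can require Lyapunov functions of unbounded degree [2], and their uniform stability is undecidable [3].

Several converse results are known. Scaled small-gain conditions are necessary when the uncertain links are operators with memory [4]-[6], which switching signals and membership functions are not. The matrix cube theorem [7] gives a dimension-free factor, but relative to quadratic stability rather than to true stability. The closest works to our model are [8], which computes stability radii for constant complex couplings, and [9], which treats time-varying couplings by scaled Riccati equations. For one memoryless real gain, Megretski [10] asked how conservative the circle criterion is, and his matrix formulation has a negative answer [11], [12]. For constant structured uncertainty, the gap to the scaled bound is unbounded [13]. The loss caused by limited information in distributed certificates is studied in [14]. To our knowledge, no size-independent converse was available for heterogeneous networks with memoryless real couplings.

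The contribution of this paper is such a converse. It holds for linear nominal subsystems with constant local gains, one port each, and independent norm-bounded couplings. The elementary LMIs then lose at most a factor polynomial in the largest *local* order, for both stability and $H_\infty$ performance. No other Lyapunov function can therefore gain more than this factor on this class. Moreover, minimizing each local $H_\infty$ norm, with no knowledge of the graph, is optimal among constant decentralized gains up to the same factor.

The difficulty is that a memoryless link transmits nothing when its source crosses zero, and cannot hold a signal for a later time. We let the faster subsystems alternately receive and transmit on random schedules, so that they act as positive filters. The slowest subsystem of a loop may have to do both at once. It is handled by a random test signal whose error near the zero crossings is offset by the spread of the loop delays.

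Section II states the problem and five lemmas. Section III proves the main result, Section IV gives the example, and Section V concludes.

## II. PROBLEM STATEMENT AND PRELIMINARIES

Consider $n$ subsystems with real matrices, each of order at most $\eta$. For $i=1,\dots,n$:

$$\dot x_i=A_ix_i+B_iu_i+E_i\Big(d_i+\sum_{\alpha=1}^n\Delta_{i\alpha}(t)z_\alpha\Big),\qquad z_i=H_ix_i,\qquad y_i=C_ix_i. \tag{1}$$

Here $u_i$, $y_i$ and $d_i$ are the control, the measurement and the disturbance. The port $(E_i,H_i)$ may have any dimensions.

In a switched T-S model, $\Delta_{i\alpha}(t)$ is a convex combination of vertex matrices, determined by the active mode and the memberships of subsystem $i$. The term $\Delta_{ii}$ describes its own variations. Given a nonnegative matrix $F=(f_{i\alpha})$ and a level $r>0$, we admit all measurable real gains with

$$\|\Delta_{i\alpha}(t)\|\le rf_{i\alpha}. \tag{2}$$

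The control laws are $u_i=K_iy_i$ with constant $K_i$, and $\bar A_i=A_i+B_iK_iC_i$.

**Notations**: $\rho$ is the spectral radius, $\|\cdot\|$ the spectral norm, $*$ convolution, $\mathbb E$ expectation and $\mathrm j$ the imaginary unit. Vector inequalities are entrywise. When the $\bar A_i$ are Hurwitz, $\gamma_i=\|H_i(sI-\bar A_i)^{-1}E_i\|_\infty$ and $\Gamma=\operatorname{diag}(\gamma_i)$. The set $\mathcal E_\eta$ consists of the real scalar functions $g(t)=ce^{At}b$, $t\ge0$, with $A$ Hurwitz of size at most $\eta$. The transfer function of $g$ is $G$.

**Definition 1**: The closed loop has performance $(r,\varsigma)$ if the following conditions hold for all gains (2).

- **Condition 1** *(Stability)*: For $d=0$, $|x(t)|\le M_0e^{-a_0t}|x(0)|$, with $M_0,a_0>0$ independent of $\Delta$.
- **Condition 2** *(Attenuation)*: For $x(0)=0$, $\sum_i\|z_i\|_2^2\le\varsigma^2\sum_i\|d_i\|_2^2$.

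The decentralized test asks for matrices $X_i\succ0$ and scalars $\tau_{i\alpha}>0$, one for each $f_{i\alpha}>0$, such that for all $i$

$$\bar A_iX_i+X_i\bar A_i^T+\Big(\varsigma^{-2}+r^2\sum_\alpha\tau_{i\alpha}f_{i\alpha}^2\Big)E_iE_i^T+\Big(1+\sum_\alpha\tau_{\alpha i}^{-1}\Big)X_iH_i^TH_iX_i\prec0. \tag{3}$$

For given gains, Schur complements turn (3) into LMIs. The interconnections are bounded as in inequality (27) of [1].

**Problem 1**: Bound the gap between Definition 1 and the feasibility of (3), independently of $n$ and $F$.

The first lemma is standard (compare [9]).

***Lemma 1***: If (3) is feasible, the closed loop has performance $(r,\varsigma)$. Moreover, (3) is feasible if the $\bar A_i$ are Hurwitz, $r\rho(\Gamma F)<1$ and $\|(I-r\Gamma F)^{-1}\Gamma\|<\varsigma$.

**Proof**: For the first claim, differentiate $\sum_i x_i^TX_i^{-1}x_i$ and apply Young's inequality to each link and each disturbance.

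For the second, increase the $\gamma_i$ slightly, so that they are positive and the hypotheses persist. Put
$$\mathcal N=(I-r\Gamma F)^{-1}\Gamma,\quad a=(\varsigma^2I-\mathcal N^T\mathcal N)^{-1}\mathbf 1,\quad v=\mathcal Na,\quad \hat v=\mathcal N^Tv .$$
These vectors are positive, with $v=\Gamma(a+rFv)$, $\hat v=\Gamma(v+rF^T\hat v)$ and $\hat v<\varsigma^2a$. Take $\tau_{i\alpha}=v_\alpha/(rf_{i\alpha}\hat v_i)$. The first bracket in (3) is then less than $v_i/(\gamma_i\hat v_i)$, and the second equals $\hat v_i/(\gamma_iv_i)$. Their product is less than $\gamma_i^{-2}$, so the bounded real lemma provides $X_i$. ∎

We use two classical facts. First, let $\|g\|_H$ be the norm of the Hankel operator with kernel $g(t+s)$ on $L_2(0,\infty)$. For $g\in\mathcal E_\eta$ one has [15]

$$\|g\|_1\le2\eta\|g\|_H\le2\eta\|G\|_\infty. \tag{4}$$

Second, by Auerbach's lemma and the Hahn-Banach theorem, a finite-dimensional subspace of $L_1$ has a basis of unit vectors whose coordinate functionals are given by functions bounded by 1.

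The next lemma assigns a time scale to each subsystem. Put
$$\mu=\frac1{16\pi\eta^2},\qquad \vartheta=\frac1{48\pi\eta}.$$

***Lemma 2***: Let $g\in\mathcal E_\eta$ with $\|g\|_1=1$. There is $T\in(3/2)^{\mathbb Z}$ such that $\mu_g:=\int_T^{3T/2}|g|\ge\mu$ and, for all $\omega>0$ and $\varphi\in\mathbb R$,

$$\int_T^{3T/2}|g(t)||\sin(\omega t+\varphi)|\,dt\ge\vartheta\mu_g\min(1,\omega T). \tag{5}$$

**Proof**: We first prove a Nikolskii-type inequality (compare [16]):

$$|g(t)|\le\frac\eta\lambda\int_{t-\lambda}^{t+\lambda}|g|,\qquad0<\lambda\le t. \tag{6}$$

Let $(f_l)$ be an Auerbach basis of the space $\{s\mapsto ce^{As}x\}$ in $L_1[0,\lambda]$. Since $\int_0^\lambda\sum_l|f_l|\le\eta$, some $s_0\in[0,\lambda]$ has $\sum_l|f_l(s_0)|\le\eta/\lambda$. Hence $|f(s_0)|\le(\eta/\lambda)\|f\|_1$ on this space. Taking $f=g(\cdot+t-s_0)$ gives (6).

Choose $T\in(3/2)^{\mathbb Z}$ to maximize $\mu_g$. Four intervals of this geometric grid cover $[t/2,3t/2]$, so (6) gives $|g(t)|\le8\eta\mu_g/t$. Hilbert's inequality yields $\|g\|_H\le8\pi\eta\mu_g$, and (4) gives $\mu_g\ge\mu$.

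Now put $\lambda=\min(T/4,1/\omega)$ and $a=\lambda\omega/(6\pi\eta)$. Let $\mathcal B$ be the part of $[T,3T/2]$ where $|\sin(\omega t+\varphi)|<a$. It meets every interval of length $2\lambda$ in measure at most $\pi a/\omega$. By (6) and Fubini's theorem,
$$\int_{\mathcal B}|g|\le\frac{\eta\pi a}{\lambda\omega}\int_{3T/4}^{7T/4}|g|\le\frac16\cdot3\mu_g .$$
The left side of (5) is thus at least $a\mu_g/2$, which proves (5). ∎

***Lemma 3***: Let $g\in\mathcal E_\eta$, let $I$ and $J$ be bounded intervals with $I$ before $J$, and let $v\in L_1(I)$ and $\phi\in L_\infty(J)$. There are functions $\delta,\delta'$ bounded by 1 such that
$$\int_J\!\int_I\phi(t)\delta(t)g(t-s)\delta'(s)v(s)\,ds\,dt\ge\frac1\eta\int_J\!\int_I|\phi(t)g(t-s)v(s)|\,ds\,dt .$$

**Proof**: The functions $g(t-\cdot)v$, $t\in J$, lie in a subspace of $L_1(I)$ of dimension at most $\eta$. Its Auerbach functionals $\delta_l$ satisfy
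$$\|g(t-\cdot)v\|_1\le\sum_l\Big|\int_I\delta_l(s)g(t-s)v(s)\,ds\Big| .$$
Multiply by $|\phi(t)|$ and integrate over $J$. Take for $\delta'$ the $\delta_l$ with the largest contribution, and for $\delta$ the appropriate sign. ∎

***Lemma 4***: Let $0\ne g\in\mathcal E_\eta$ and $\lambda=\|G\|_\infty/(44\eta)$. There are a function $S$, equal either to $1$ or to $|\sin\omega t|$ with $\omega>0$, and a periodic function $u$ on $\mathbb R$ such that
$$|u|\le S,\qquad|g*u|\ge\lambda S .$$

**Proof**: If $G(\mathrm j\omega)$ is real with modulus at least $\lambda$ for some $\omega\ge0$, take $u=\sin\omega t$, or $u=1$ when $\omega=0$.

Otherwise, by the argument principle, $G$ omits the real rays $|x|\ge\lambda$ on the closed right half-plane. There, $R=\sqrt{1-G^2/\lambda^2}$ is analytic with positive real part. The bounded harmonic function $\operatorname{Re}\frac R{R+4}$ is nonnegative. It is at most $1/5$ on the positive real axis, and at least $1/2$ wherever $|G|>5\lambda$. By Poisson's formula, the set $\mathcal O=\{\nu>0:|G(\mathrm j\nu)|>5\lambda\}$ satisfies

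$$\frac2\pi\int_{\mathcal O}\frac{a\,d\nu}{a^2+\nu^2}\le\frac25\qquad\text{for all }a>0. \tag{7}$$

This set is bounded, stays away from 0, and is defined by a polynomial inequality of degree at most $\eta$ in $\nu^2$. It therefore has at most $\eta/2$ components.

Let $\omega>0$ satisfy $|G(\mathrm j\omega)|=\|G\|_\infty$. Suppose that $\omega,3\omega,\dots,(4\eta-1)\omega$ all belong to $\mathcal O$. Then $\mathcal O\cap[0,4\eta\omega]$ has length at least $3\eta\omega$. For $a=2\eta\omega$, the left side of (7) is then at least $\frac2\pi(\arctan2-\arctan\frac12)>0.409$, a contradiction. Hence some odd $l$ with $3\le l<4\eta$ has $|G_l|\le5\lambda$, where $G_l=G(\mathrm jl\omega)$.

Choose $\psi$ so that $G_1=G(\mathrm j\omega)e^{\mathrm j\psi}$ satisfies $\operatorname{Re}G_1=\cos\psi\operatorname{Re}G_l$. This is one homogeneous linear equation in $(\cos\psi,\sin\psi)$. With $\theta=\omega t$, take
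$$u_0=\cos\psi\,(\cos\theta-\cos l\theta)-\sin\psi\sin\theta .$$
Then
$$g*u_0=\operatorname{Re}G_1(\cos\theta-\cos l\theta)-\operatorname{Im}G_1\sin\theta+\cos\psi\operatorname{Im}G_l\sin l\theta .$$
For odd $l$ we have $|\cos\theta-\cos l\theta|\le(l-1)|\sin\theta|$ and $|\sin l\theta|\le l|\sin\theta|$. Thus $|u_0|\le l|\sin\theta|$ and $|g*u_0|\ge(44\eta-10l)\lambda|\sin\theta|$. Take $u=u_0/(4\eta)$. ∎

The last lemma concerns a nonnegative matrix $W=(w_{i\alpha})$. A walk $P=(i_0,\dots,i_m)$ has length $m\ge1$, interior $i_1,\dots,i_{m-1}$ and weight $w(P)=\prod_lw_{i_li_{l-1}}$. It is *layered* if any two occurrences of an index in its interior are separated by a larger index. A *$k$-loop* is a layered walk from $k$ to $k$ whose interior indices are less than $k$.

***Lemma 5***: Let $R>0$. If, for all $k$ and $m$, the $k$-loops of length $m$ have total weight at most $R^m$, then $\rho(W)\le4R$.

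**Proof**: We use Gaussian elimination. Put $s=1/(4R)$ and consider the walks from $\alpha$ to $\beta$ with interior indices less than $k$. Let $\mathcal P_k(\alpha,\beta)$ be the sum of $s^mw(P)$ over all of them. Let $\mathcal Q_k(\alpha,\beta)$ be the sum of $2^{m-1}s^mw(P)$ over the layered ones. Then $\mathcal P_1=\mathcal Q_1$ and $\mathcal Q_k(k,k)\le1/2$.

A layered walk with interior indices at most $k$ has $k$ in its interior at most once. Splitting walks at $k$ therefore gives
$$\mathcal Q_{k+1}(\alpha,\beta)=\mathcal Q_k(\alpha,\beta)+2\mathcal Q_k(\alpha,k)\mathcal Q_k(k,\beta),$$
$$\mathcal P_{k+1}(\alpha,\beta)=\mathcal P_k(\alpha,\beta)+\mathcal P_k(\alpha,k)\mathcal P_k(k,\beta)\sum_{l\ge0}\mathcal P_k(k,k)^l .$$
By induction, $\mathcal P_{n+1}\le\mathcal Q_{n+1}<\infty$. Hence $\sum_m(sW)^m$ converges. ∎

## III. NECESSITY OF THE LMI BASED DECENTRALIZED CONDITIONS

***Theorem***: There is an absolute constant $C$ with the following property. Consider any network (1)-(2) with subsystem orders at most $\eta$ and constant gains $K_i$, and put $\Theta=C\eta^8$.

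(a) If Condition 1 holds at level $r$, then $r\rho(\Gamma F)\le\Theta/2$. In particular, (3) is feasible at level $r/\Theta$ for all large $\varsigma$.

(b) If the closed loop has performance $(r,\varsigma)$, then (3) is feasible at $(r/\Theta,\Theta\varsigma)$.

Both conclusions also hold for any other constant gains whose $\bar A_i$ are Hurwitz and whose norms $\gamma_i$ are no larger.

**Proof**: We treat the two conditions of Definition 1 in turn.

***Condition 1** (Stability)*.

*Step 1: scalar ports.* Taking $\Delta=0$ shows that each $\bar A_i$ is Hurwitz. Disconnect the nodes with $\gamma_i=0$, which leaves $\rho(\Gamma F)$ unchanged.

The real or the imaginary part of a complex matrix has at least half its norm. So there are real unit vectors $e_i,e_i'$ such that $e_i'^TH_ie^{\bar A_it}E_ie_i$ has $L_1$ norm $\ell_i\ge\gamma_i/2$. Let $g_i$ be this function divided by $\ell_i$. Restricting $\Delta_{i\alpha}$ to multiples of $e_ie_\alpha'^T$ gives a scalar network, whose outputs we again call $z_i$:

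$$z_i=g_i*v_i,\qquad v_i=\sum_\alpha\delta_{i\alpha}(t)z_\alpha,\qquad|\delta_{i\alpha}|\le w_{i\alpha}:=r\ell_if_{i\alpha}. \tag{8}$$

Here $\|g_i\|_1=1$ and $r\rho(\Gamma F)\le2\rho(W)$. By Condition 1 there is $M<\infty$, independent of the $\delta_{i\alpha}$, such that an input $d$ added to one of the $v_i$ produces, from rest,

$$\sum_i\|z_i\|_1\le M\|d\|_1. \tag{9}$$

Let $T_i$ be the scale of $g_i$ given by Lemma 2, and number the nodes so that $T_1\le\dots\le T_n$. We shall verify the hypothesis of Lemma 5.

For $m=1$, suppose that $w_{kk}\|G_k\|_\infty\ge44\eta$. By Lemma 4, the self-coupling alone then sustains a nonzero periodic solution, contradicting Condition 1. With (4), this gives

$$w_{kk}\le88\eta^2. \tag{10}$$

From now on, fix $k$ and $m\ge2$, and disconnect the nodes $i>k$.

*Step 2: relays.* Cut time into blocks $[b\lambda,(b+1)\lambda)$, $b\in\mathbb Z$, and fix an integer $N\ge2$. Let $\chi_i$ be the indicator of a set of *listening blocks* whose indices differ pairwise by at least $N+2$. We call node $i$ a *relay* with parameters $(\lambda,N)$ when its equation is replaced by
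$$z_i=\kappa_i*(\chi_iv_i),\qquad\kappa_i=\eta^{-1}|g_i|\,\mathbf 1_{[N\lambda,(N+1)\lambda]} .$$
Let all nodes $i<k$ be relays. Node $k$ either is a relay or retains $z_k=g_k*v_k$. Connect them by

$$v_i=\sum_{\alpha\le k}w_{i\alpha}|z_\alpha|\quad(i<k),\qquad v_k=\epsilon(t)\Big(d+\sum_{\alpha<k}w_{k\alpha}z_\alpha\Big),\qquad|\epsilon|\le1. \tag{11}$$

Every feedback path has a positive delay, so there is a unique solution from rest.

*We claim that it satisfies (9), with the same $M$.* Fix a finite horizon $t_1$ and freeze the signs $\psi_i=\operatorname{sign}z_i$ of the solution. This makes (11) linear, with link gains bounded by $w_{i\alpha}$. We bound the linear functional $\Psi=\sum_i\int_0^{t_1}\psi_iz_i$.

Input received by a relay on a listening block $I$, of index $b$, is released on the union $J$ of blocks $b+N$ and $b+N+1$. The next listening block does not begin before $J$ ends. By causality, $\Psi$ is affine in the kernel $\mathcal K$ that maps $I$ to $J$:
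$$\Psi=\Psi_0+\int_J\!\int_I\phi(t)\mathcal K(t,s)v_i(s)\,ds\,dt,$$
where $\Psi_0$, $\phi\in L_\infty$ and $v_i|_I$ do not depend on $\mathcal K$. By Lemma 3, we can replace $\kappa_i(t-s)$ on $J\times I$ by some $\delta(t)g_i(t-s)\delta'(s)$ without decreasing $\Psi$. Do so successively for the finitely many listening blocks before $t_1$.

Each relay is now the original node, with its input and output multiplied by functions bounded by 1, and with its state reset to zero at the end of each $J$. The multipliers can be absorbed in the link gains, in $d$ and in $\psi_i$.

Next, $\Psi$ is affine in the factor that multiplies the state at any one reset. So the factors 0 can successively be replaced by $+1$ or $-1$ without decreasing $\Psi$. Reversing the state of a node is equivalent to reversing its input and output from then on. We have arrived at an instance of (8), and therefore $\Psi\le M\|d\|_1$. This proves the claim.

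*Step 3: random schedules.* Give each block of each relay an independent fair coin. A block listens if its coin is 1 and the preceding $N+1$ coins are 0. Then $\chi_i(s)=1$ with probability $2^{-N-2}$. This event involves only blocks beginning in $(s-(N+2)\lambda,s]$, so values of $\chi_i$ at times at least $(N+2)\lambda$ apart are independent.

For $i<k$ we take $\lambda=T_i/2$ and $N=2$. For a $k$-loop $P$ of length $m$, define
$$T(P)=\max_{0<l<m}T_{i_l},\qquad\kappa_P=w(P)\,\kappa_{i_1}*\dots*\kappa_{i_{m-1}},\qquad L_P=\|\kappa_P\|_1 .$$
We call $T(P)$ the *scale* of $P$. It satisfies $T(P)\le T_k$, and

$$\operatorname{supp}\kappa_P\subset\big[T(P),\tfrac32(m-1)T(P)\big],\qquad L_P\ge(\mu/\eta)^{m-1}w(P). \tag{12}$$

Follow $P$ with any lags in the supports of the $\kappa_i$. Two entries into relay $i$ are separated by its own lag and by that of a larger index, hence by at least $2T_i=(N+2)\lambda$. The $m-1$ listening events are therefore independent, with joint probability $16^{1-m}$.

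*Step 4: loops of one scale.* Let $L$ be the sum of $L_P$ over the $k$-loops of length $m$ and scale $T$. We show that

$$L\int_T^{2T}|g_k|\le4\cdot16^m\eta. \tag{13}$$

Make $k$ a relay with $\lambda=T/2$, choosing $N\in\{2,3\}$ so that $\|\kappa_k\|_1\ge\frac1{2\eta}\int_T^{2T}|g_k|$. Take $\epsilon=1$ and $d=\mathbf 1_{[0,1]}$, so that all signals are nonnegative.

Consider a concatenation of $l$ such loops. Each passage through $k$ takes time at least $T$, and $T\ge T_i$ for every interior node $i$. Each return to $k$ takes time at least $T=2\lambda$. All listening events along the concatenation are thus independent. Keeping only these contributions, we obtain
$$M\ge\mathbb E\|z_k\|_1\ge\big(2^{-5}\|\kappa_k\|_1\big)^{l+1}\big(16^{1-m}L\big)^l .$$
Letting $l\to\infty$ proves (13).

*Step 5: loops of many scales.* Put
$$\beta=2\cdot16^{-m},\qquad\lambda_0=\frac\mu{88\eta^2},\qquad\Lambda=\frac{6m}{\beta\vartheta},\qquad\varepsilon=\frac{\lambda_0\vartheta}{8m\Lambda}.$$
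Consider any set of $k$-loops of length $m$, with smallest scale $\sigma$ and largest scale $\sigma'$. In this step, sums over $P$ run over this set, and $L=\sum_PL_P$. We show that

$$\int_\sigma^{2\sigma'}|g_k|\le\varepsilon\quad\Longrightarrow\quad L\le1/\varepsilon. \tag{14}$$

Assume that $L>0$. Node $k$ now retains its original dynamics.

*A deterministic test signal.* The function $g_k(\sigma+\cdot)$ belongs to $\mathcal E_\eta$. Its $L_1$ norm is at least $\mu$, because $\sigma\le T_k$. Apply (4) and Lemma 4 to it and reverse time. This gives $S$ and $\bar q$ with

$$|\bar q|\le S,\qquad\bar p(t):=\int_\sigma^\infty g_k(\nu)\bar q(t+\nu)\,d\nu,\qquad|\bar p(t)|\ge\lambda_0S(t+\sigma). \tag{15}$$

Set $\omega=0$ if $S=1$. In both cases $|S(t+\nu)-S(t)|\le\min(1,\omega|\nu|)$. Define
$$e_P=\min(1,\omega T(P)),\qquad\bar e=\frac1L\sum_PL_Pe_P,\qquad h(t)=\max\{S(t+\sigma)-\vartheta\bar e/2,\ 0\},$$
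$$U_P(s)=\int\kappa_P(\nu)h(s+\nu)\,d\nu,\qquad U=\sum_PU_P .$$

Let $Z(s)=\sum_P\int\kappa_P(\nu)S(s+\sigma+\nu)\,d\nu$. Applying (5) to a slowest factor of each $\kappa_P$ gives $Z\ge\vartheta L\bar e$. Hence $U\ge Z/2>0$. By (12), we also have $LS\le Z+2mL\bar e\le3mZ/\vartheta$. Therefore

$$\frac{|\bar q|}{\beta U}\le\frac\Lambda L. \tag{16}$$

*A random test signal.* Toss further independent fair coins on blocks of length $\sigma$. Let $\chi_k(t)$ be the coin of the block containing $t$, and let $\zeta(s)=(1-\chi_k(s))(1-\chi_k(s-\sigma))$. If $\chi_k(t)=1$, then $\zeta$ vanishes on $[t,t+\sigma]$. With $s_0=s$, define
$$V_P(s)=\zeta(s)\,w(P)\int\prod_{l=1}^{m-1}\big[\chi_{i_l}(s_{l-1})\kappa_{i_l}(s_l-s_{l-1})\big]\,\chi_k(s_{m-1})h(s_{m-1})\,ds_1\cdots ds_{m-1}.$$
Clearly $0\le V_P\le U_P$. Since $s_{m-1}\ge s+\sigma$, the product $\zeta(s)\chi_k(s_{m-1})$ has mean $1/8$. Step 3 then gives $\mathbb EV_P=\beta U_P$.

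Let $\mathcal F_t$ be generated by the coins of all blocks beginning at or before $t$. The variable $V_P(s)$ involves only blocks beginning after $s-2T(P)$. It is thus independent of $\mathcal F_t$ when $s\ge t+2T(P)$. Put
$$V=\sum_PV_P,\qquad q=\frac{\bar qV}{\beta U},\qquad p(t)=\mathbb E\Big[\int_0^\infty g_k(\nu)q(t+\nu)\,d\nu\ \Big|\ \mathcal F_t\Big].$$

On the event $\chi_k(t)=1$, the signal $q$ vanishes on $[t,t+\sigma]$, so that
$$p(t)-\bar p(t)=\int_\sigma^\infty g_k(\nu)\frac{\bar q(t+\nu)}{\beta U(t+\nu)}\sum_P\Big(\mathbb E[V_P(t+\nu)\mid\mathcal F_t]-\mathbb EV_P(t+\nu)\Big)d\nu .$$
The term indexed by $P$ is zero for $\nu\ge2T(P)$. For smaller $\nu$, its modulus is at most $U_P(t+\nu)\le L_P\big(S(t+\sigma)+2me_P\big)$, by (12). Using (16) and the hypothesis of (14), we get
$$|p(t)-\bar p(t)|\le\varepsilon\Lambda\big(S(t+\sigma)+2m\bar e\big)\le\tfrac{\lambda_0}2\big(S(t+\sigma)+\vartheta\bar e/2\big).$$
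Together with (15), this gives

$$\chi_k|p|\ge\tfrac{\lambda_0}2\chi_kh. \tag{17}$$

*Closing the loop.* Run (11) with $\epsilon=\chi_k\operatorname{sign}p$. Let $d$ be the indicator of a bounded interval of $[0,\infty)$ on which $h>0$. Step 2 applies to every outcome of the coins, so $z_k$ and $v_k$ are uniformly bounded in $L_1$. In particular, $Y=\mathbb E\int_0^\infty V|z_k|$ is finite.

Expanding the relay equations and discarding nonnegative terms gives
$$\int_0^\infty\chi_kh\sum_{\alpha<k}w_{k\alpha}z_\alpha\ge\int_0^\infty V|z_k| .$$
The input $v_k(t)$ is $\mathcal F_t$-measurable. Hence (16), Fubini's theorem and (17) yield
$$\frac\Lambda LY\ \ge\ \mathbb E\int_0^\infty qz_k\ =\ \mathbb E\int_0^\infty pv_k\ \ge\ \frac{\lambda_0}4\int_0^\infty h(t)d(t)\,dt+\frac{\lambda_0}2Y .$$
The first term on the right is positive. So $L<2\Lambda/\lambda_0\le1/\varepsilon$, which proves (14).

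*Step 6: summation.* Call a scale $T$ *heavy* if $\int_T^{2T}|g_k|>\varepsilon/2$. Each point lies in at most two of the intervals $[T,2T]$, $T\in(3/2)^{\mathbb Z}$, so there are at most $4/\varepsilon$ heavy scales. By (13), each contributes at most $8\cdot16^m\eta/\varepsilon$ to $\sum_PL_P$.

Group the remaining loops by the integer part of $\frac2\varepsilon\int_0^{T(P)}|g_k|$. There are at most $3/\varepsilon$ groups, and each satisfies the hypothesis of (14). Summing over all $k$-loops of length $m$, we obtain
$$\sum_PL_P\le35\cdot16^m\eta/\varepsilon^2 .$$
Now $\varepsilon$ is an absolute constant times $16^{-m}m^{-2}\eta^{-6}$. By (12), there is an absolute constant $C_1\ge88$ such that
$$\sum_Pw(P)\le C_1^m\eta^{3m+10}\le(C_1\eta^8)^m\qquad(m\ge2).$$
By (10), the last bound also holds for $m=1$. Lemma 5 gives $r\rho(\Gamma F)\le8C_1\eta^8$. With $C=16C_1$ and Lemma 1, this proves (a).

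***Condition 2** (Attenuation)*.

Let $F'$ be nonnegative with $\|F'\|<1/\varsigma$. Close the extra loop $d_i=\sum_\alpha\Delta'_{i\alpha}z_\alpha$ in (1), with $\|\Delta'_{i\alpha}\|\le f'_{i\alpha}$. On every finite horizon,
$$\|d\|_2\le\|F'\|\,\|z\|_2,\qquad\|z\|_2\le M_1|x(0)|+\varsigma\|d\|_2 ,$$
for a constant $M_1$. Thus $\|x\|_2\le M_2|x(0)|$, uniformly in $\Delta$ and $\Delta'$. By Datko's theorem [17], Condition 1 holds for the bounds $rF+F'$. Part (a) gives

$$\rho\big(\Gamma(rF+F')\big)\le\Theta/2. \tag{18}$$

By (a), the matrix $\mathcal N=(I-r\Gamma F/\Theta)^{-1}\Gamma$ is well defined and nonnegative. Suppose that $\|\mathcal N\|\ge\Theta\varsigma$. Choose nonnegative unit vectors $a,b$ with $\mathcal Na=\|\mathcal N\|b$. Then
$$\Theta b=\Gamma\big(rFb+\Theta a/\|\mathcal N\|\big).$$
The matrix $F'=\frac{3\Theta}{4\|\mathcal N\|}ab^T$ has norm less than $1/\varsigma$ and satisfies $\Gamma(rF+F')b\ge\frac34\Theta b$. This contradicts (18). Hence $\|\mathcal N\|<\Theta\varsigma$, and Lemma 1 proves (b).

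Finally, $\rho(\Gamma F)$ and $\|\mathcal N\|$ are nondecreasing in each $\gamma_i$, which gives the last assertion. ∎

*Remark 1*: Condition 1 was used only for the network (8). On bounded intervals, its trajectories are limits of trajectories with piecewise constant gains $\delta_{i\alpha}=\pm w_{i\alpha}$. So if $r\rho(\Gamma F)>\Theta/2$, uniform exponential stability already fails for a switched linear network in which each link alternates between two opposite rank-one matrices.

*Remark 2*: The last assertion of the theorem separates the design. If each subsystem minimizes its own $\gamma_i$, and the minima are attained, the resulting gains are within the factor $\Theta$ of every constant decentralized design, for all $F$ at once. Linear time-invariant dynamic controllers are covered by counting their states in $\eta$.

## IV. EXAMPLE

We show that $\Theta$ cannot be independent of $\eta$, even for two subsystems without self-coupling.

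Let $\eta$ be even and $\varphi=\pi/(\eta+2)$. The Fejér-Korovkin kernel
$$Q(\theta)=\frac2{\eta+2}\Big|\sum_{l=0}^\eta\sin((l+1)\varphi)e^{\mathrm jl\theta}\Big|^2$$
is even, with mean 1 and first Fourier coefficient $\cos\varphi$. Put $Q_\pm=\frac12[Q(\cdot-\varphi)\pm Q(\cdot+\varphi)]$. Then $|Q_-|\le Q_+$, and $Q_-$ is odd.

**Subsystem 1**: The state is a real trigonometric polynomial in $\theta$ with odd frequencies less than $\eta$, so the order is $\eta$. Let $b$ be the odd-frequency part of $Q_-$. With normalized convolution on the circle, set
$$\dot x_1=-\Omega\,\partial_\theta x_1-(1+\varphi^2)x_1+Q_+*x_1+bv_1,\qquad z_1=x_1|_{\theta=0}.$$

**Subsystem 2**: $\dot x_2=a(v_2-x_2)$ and $z_2=x_2$.

The links are $v_1=\delta_{12}z_2$ and $v_2=\delta_{21}z_1$, with $|\delta_{12}|,|\delta_{21}|\le r$. We first choose $\Omega$ large, and then $a$ large.

*The LMIs.* Evaluating the first transfer function at $\mathrm j\Omega$ gives
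$$\liminf_{\Omega\to\infty}\gamma_1\ge\frac{\cos\varphi\sin\varphi}{\varphi^2+\sin^2\varphi}\ge\frac{\eta+2}{\pi^2}.$$
Also $\gamma_2=1$. By the bounded real lemma, (3) implies $r^2\gamma_1\gamma_2<1$. For large $\Omega$, the LMIs therefore require $r<\sqrt{10/\eta}$.

*Stability at $r=1$.* First close Subsystem 1 by $v_1=\delta(t)z_1$, with $|\delta|\le1$. In the rotating frame $x_1(t,\theta)=\xi(t,\theta-\Omega t)$, the coefficients are bounded independently of $\Omega$. The transition over one period $T=2\pi/\Omega$ is $I+T\mathcal G+O(T^2)$, uniformly in $\delta$, where
$$\mathcal G\xi(\theta)=-(1+\varphi^2)\xi(\theta)+\frac1{2\pi}\int_0^{2\pi}\big[Q_+(\theta-s)+\tilde\delta(s)Q_-(\theta-s)\big]\xi(s)\,ds .$$
Here $\tilde\delta$ is $\delta$, read as a function of the angle and averaged over antipodal points. The bracket is nonnegative and has mean 1 in $\theta$. The transition thus has $L_1$ norm at most $1-T\varphi^2+O(T^2)$, which is less than 1 for large $\Omega$. This loop is uniformly exponentially stable.

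Now return to the network. Since $b(0)=0$, the derivative $\dot z_1$ is a linear function of $x_1$. Moreover,
$$|v_1(t)|\le|z_1(t)|+e^{-at}|x_2(0)|+\int_0^te^{-a(t-s)}|\dot z_1(s)|\,ds .$$
So $v_1=\delta z_1+\tilde v$, with $|\delta|\le1$ and $\|\tilde v\|_1\le(|x_2(0)|+\|\dot z_1\|_1)/a$ on every horizon. For large $a$, a small-gain argument and Datko's theorem give Condition 1 at $r=1$.

Consequently, any factor $\Theta$ for which the theorem holds is at least $\sqrt{\eta/10}$ when $\eta$ is even.

## V. CONCLUSION

We considered linear nominal subsystems with constant local gains and one port each, joined by independent, arbitrarily varying, norm-bounded couplings. For this class, the decentralized LMIs are necessary for stability and $H_\infty$ performance up to a factor $C\eta^8$. Their worst-case conservatism is governed by the local order, and stays bounded whatever the size, the graph or the time scales of the network.

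The exponent 8 has not been optimized, and the example shows that it cannot be lowered below $1/2$. The theorem does not cover mode-dependent or non-PDC gains, link-dependent ports, or couplings with known signs or rate bounds. These cases remain open.
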